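\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Decoding Errors and Entropy of Sigma-Delta Modulated fBm Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a discrete-time fractional Brownian motion with Hurst exponent
$H\in(0,1)$ drive a first-order sigma-delta modulator, without dither or
overload, whose step $\Delta$ is large compared with one increment of the
signal. At times $n\ge\Delta^{1/H}$, we determine up to constant factors
the least possible value of every moment of the decoding error. The root
mean square error is of order $\Delta^{H/(2+H)}$, below the value
$\Delta^{H/(3/2+H)}$ given by white-noise filtering. Dead zones around
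Farey fractions cause a phase transition at the moment of order $1+2/H$.
Over at least $2\Delta^{1/H}$ samples, the output has entropy of order
$\Delta^{-1/(2+H)}$ per sample, which is the least possible order for its
accuracy. For modulators of higher order we determine the entropy, the
low moments (including the second) and the sufficiently high moments.
\end{abstract}

\section{Introduction}
\label{sec:1}

Fractional Brownian motion (fBm) \cite{MVN} is a standard model for
signals that are rough at every scale. Li, Li, Chen and Zhang \cite{LLCZ}
studied its quantization error through the sigma-delta modulator, and
concluded that this error is asymptotically uniform and white.

Whiteness tells us how well a linear filter can recover the signal. But
the error is a deterministic function of the input, and whiteness leaves
two basic questions open. \emph{How accurately does the output of the
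modulator determine the fBm, and how many bits does that output contain?}
We have not found these questions treated for rough inputs.

This Letter answers them, up to constant factors, for an ideal modulator
(no dither, no overload) with a large step $\Delta$, at times
$n\ge\Delta^{1/H}$. By self-similarity, this is the regime of a fixed
quantizer and a high sampling rate. For the first-order modulator of
\cite{LLCZ}, the least possible probability of an error of size at least
$t$ is of order
\[
\min\{1,\ \Delta\,t^{-1-2/H}\},\qquad 0<t\le c\,\Delta^{H/(1+H)} .
\]
So the typical error is $\Delta^{H/(2+H)}$, smaller by a power of $\Delta$
than white-noise filtering predicts. The error also has a power-law tail
over this range, although the signal is Gaussian. One explicit causal
decoder, which does not know $H$, attains this tail and the optimal order
of every moment (Theorem~\ref{th:first}). After lossless compression of
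its output, the modulator is within a constant factor of the
rate-distortion bound (Theorem~\ref{th:entropy}).
Theorems~\ref{th:linear}, \ref{th:higher} and \ref{th:entropy} cover
modulators of every order; for orders above one, an intermediate range of
moments remains open.

\section{The Discrete-Time fBm Signals and the Modulator}
\label{sec:2}

Let $L$ be the lag operator, $\nabla=1-L$, and let
$Sf(k)=\sum_{i=0}^k f(i)$ be the running sum. Fix $H\in(0,1)$. The input
$X(k)$, $k\ge0$, may be either of the following signals.

1) The ARFIMA signal $X=(1-L)^{-H-1/2}W$ of \cite{Hosking,LLCZ}, where
$W(0),W(1),\dots$ are independent $N(0,1)$ variables and $W(k)=0$ for
$k<0$.

2) The samples $X(k)=B_H(k+1)$ of a standard continuous-time fBm.

In both cases $X(k)=0$ for $k<0$. The modulator of order $r\ge1$ and step
$\Delta$ produces the output $q$ given, for $k\ge0$, by
\begin{equation}
\label{eq:mod}
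\theta=S^r\Big(\frac X\Delta+\frac12\Big),\qquad
Y=\lfloor\theta\rfloor,\qquad
q=\Delta\Big(\nabla^rY-\frac12\Big),
\end{equation}
where $\theta$ and $Y$ vanish at negative times. The vectors
$(q(k))_{k\le n}$ and $(Y(k))_{k\le n}$ determine each other. Writing
$\langle\cdot\rangle$ for the fractional part, we have
\begin{equation}
\label{eq:noise}
q=X+\Delta\nabla^re,\qquad e=\tfrac12-\langle\theta\rangle .
\end{equation}
This is the usual $r$-th order loop with a uniform quantizer that never
overloads \cite{Gray}. For $r=1$, $e$ is the normalized error studied in
\cite{CG,LLCZ}, and $q(k)=\pm\Delta/2$ whenever $|X(k)|<\Delta/2$.

Positive constants $c,C$ depend only on $H$, $r$ and the order $p$ of the
moment under discussion. We write $A\asymp B$ for $cB\le A\le CB$.
\emph{Throughout, $\Delta$ exceeds a sufficiently large constant
$\Delta_0(H,r)$.} We use the notation
\[
\ell_0=\Delta^{1/(r+1+H)},\qquad \ell_1=\Delta^{1/(r+H)},\qquad
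\delta_\ell=\ell^{r+H}/\Delta .
\]
Over $\ell$ samples, $\theta$ departs from a polynomial of degree $r$ by
about $\delta_\ell$. Note that $\delta_{\ell_0}=1/\ell_0$,
$\delta_{\ell_1}=1$ and $\ell_1=o(\Delta^{1/H})$.

We recall the Cameron--Martin theorem \cite{Lifshits}. A sequence $h$
belongs to the Cameron--Martin space of $X$ if $h(k)=\E[X(k)\zeta_h]$ for
some $\zeta_h$ in the closed linear span of $X$. Its norm is given by
$\|h\|_*^2=\E\zeta_h^2$, and for measurable $F\ge0$,
\begin{equation}
\label{eq:CM}
\E F(X)=\E\big[F(X+h)\exp(-\zeta_h-\|h\|_*^2/2)\big].
\end{equation}
Put $\omega_n(\ell)=\max_{|k-n|\le\ell}|X(k)-X(n)|$. For a function $g$
on $\mathbb R$, put $g_{n,\ell}(k)=g((k-n)/\ell)$. Apart from
Gaussianity, we need only two properties of the input.

\begin{lemma}
\label{lem:input}
i) For $p>0$, $n\ge 0$ and $\ell\ge1$, we have
$\E\,\omega_n(\ell)^p\le C\ell^{Hp}$.

ii) If $g$ is smooth and supported in $[-\frac12,\frac12]$, $j\ge0$ and
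$1\le\ell\le n$, then $\|\nabla^jg_{n,\ell}\|_*\le C_{g,j}\,\ell^{-j-H}$.
\end{lemma}

\begin{proof}
i) By Gaussian chaining it suffices to show that
$\E|X(k+m)-X(k)|^2\le Cm^{2H}$ for $m\ge1$. This is clear for signal 2).
For signal 1), the variance is at most the sum of the squared Taylor
coefficients of $(1-z^m)(1-z)^{-H-1/2}$, which equals
\[
\frac1{2\pi}\int_{-\pi}^{\pi}
\frac{|1-\mathrm e^{im\lambda}|^2}{|1-\mathrm e^{i\lambda}|^{2H+1}}
\,d\lambda\le Cm^{2H}.
\]

ii) Every $h$ with finite support in $\{0,1,\dots\}$ satisfies
\[
\|h\|_*^2\le C\int_{-\pi}^\pi|\lambda|^{2H+1}|\hat h(\lambda)|^2\,d\lambda .
\]
For signal 1) this holds because $\|h\|_*=\|(1-L)^{H+1/2}h\|_2$. For
signal 2) it holds because $\nabla X$ is the restriction to $k\ge0$ of a
stationary sequence with spectral density at least $c|\lambda|^{1-2H}$.
Since $|\lambda|^{2H+1}\le\ell^{-2H-1}(1+\ell^4\lambda^4)$, we get
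\[
\|h\|_*^2\le C\ell^{-2H-1}\big(\|h\|_2^2+\ell^4\|\nabla^2h\|_2^2\big).
\]
Now use $\|\nabla^ig_{n,\ell}\|_2^2\le C_{g,i}\,\ell^{1-2i}$ for $i=j$
and $i=j+2$.
\end{proof}

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in
$[-\frac12,\frac12]$ and equals $1$ on $[-\frac14,\frac14]$. For
$4r\le\ell\le n$, define the test signal
\begin{equation}
\label{eq:test}
h_\ell=\eta\,\ell^{r+H}\nabla^rg_{n,\ell},\qquad g(t)=t^r\chi(t).
\end{equation}
By Lemma~\ref{lem:input}, we can fix a small constant $\eta\in(0,1)$ for
which $\|h_\ell\|_*\le1$. Adding $h_\ell$ to $X$ changes $X(n)$ by
$\eta\,r!\,\ell^H$. It changes $\theta(k)$ by at most $\eta\delta_\ell$,
and only for $|k-n|\le\ell$.

Finally, let $\psi=S^rX/\Delta$, extended by zero to negative times. Then
$\theta(k)=\psi(k)+\frac12\binom{k+r}{r}$ for $k\ge0$. Let $P_n$ be the
polynomial of degree at most $r$ that agrees with $\psi$ at
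$n-r,\dots,n$. Summing the identity
$\nabla^r(\psi-P_n)=(X-X(n))/\Delta$ outwards $r$ times gives
\begin{equation}
\label{eq:taylor}
|\psi(k)-P_n(k)|\le\ell^r\omega_n(\ell)/\Delta,\qquad |k-n|\le\ell .
\end{equation}

\section{The Decoding Errors of the Modulated fBm Signals}
\label{sec:3}

Optimal decoding is best understood for constant inputs. Candy and
Benjamin \cite{CB} described the large errors of the first-order
modulator near simple rational inputs. Hein, Ibraham and Zakhor
\cite{HIZ} and G\"unt\"urk, Lagarias and Vaishampayan \cite{GLV} analyzed
its quantization cells through Farey fractions. For a uniformly
distributed constant observed over $\ell$ samples, they showed that every
decoder has mean square error at least $c\ell^{-3}$, an order that a
linear filter already attains. For periodic bandlimited inputs, Thao and
Vetterli \cite{TV1} argued, from a model and from experiments, that
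consistent reconstruction gains half an order over linear filtering. They
proved the corresponding lower bound in \cite{TV2}. A similar gain is
known in regression with independent errors whose density has a jump
\cite{JMR}.

We take the role of Farey fractions and the use of consistency from these
works. Here the input has infinitely many degrees of freedom, the errors
are dependent, and the useful window length is random.

A \emph{decoder} for $X(n)$ is any measurable function $\tilde X$ of the
entire output $(q(k))_{k\ge0}$. It may depend on $H$, $r$, $\Delta$ and
$n$. We write
\[
\mathcal R_p(n)=\inf_{\tilde X}\E|\tilde X-X(n)|^p,\qquad p>0 .
\]

\subsection{Linear Decoders}
\label{sec:3.1}

The following lemma is a finite-time, conditional counterpart of the
whiteness statements in \cite{CG,LLCZ}. It says that the low frequencies
of the signal act as a dither.

\begin{lemma}
\label{lem:phase}
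Let $d\in\{0,r\}$ and $n^{r+H-d}\ge\Delta$. There are a random sequence
$\varphi$ and a Gaussian vector $\xi=(\xi_0,\dots,\xi_d)$, independent of
$\varphi$, such that
\begin{equation}
\label{eq:phase}
\theta(k)=\varphi(k)+\sum_{j=0}^d\xi_j(k-n)^j,\qquad |k-n|\le n/4 .
\end{equation}
The density of $\xi$ modulo $\Z^{d+1}$ lies between $c$ and $C$. So does
the conditional density of $\xi_0$ modulo $1$ given the other
coordinates. For $\ell\le n/5$, $\omega_n(\ell)$ is a function of
$\varphi$.
\end{lemma}

\begin{proof}
For $0\le j\le d$ put $f_j=\Delta\nabla^r[(\cdot-n)^j\chi_{n,n}]$. These
sequences are linearly independent, and Lemma~\ref{lem:input} gives
$\|f_j\|_*\le C\Delta n^{j-r-H}\le C$. Their Gram matrix $\Gamma$ is
therefore invertible and at most $CI$. Define
$\xi=\Gamma^{-1}(\zeta_{f_j})_{j\le d}$, which has covariance
$\Gamma^{-1}\ge cI$. The sequence $X'=X-\sum_j\xi_jf_j$ is uncorrelated
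with each $\zeta_{f_j}$, hence independent of $\xi$. Then
(\ref{eq:phase}) holds with $\varphi=S^r(X'/\Delta+1/2)$.

The vector $\xi$ is distributed as the sum of an $N(0,cI)$ vector and an
independent vector. This gives the first density bound. The conditional
variance of $\xi_0$ is $1/\Gamma_{00}\ge c$, which gives the second.
Finally, $\nabla^r$ maps the polynomial in (\ref{eq:phase}) to a
constant, so $X(k)-X(n)=\Delta(\nabla^r\varphi(k)-\nabla^r\varphi(n))$
for $|k-n|\le n/5$.
\end{proof}

In the rest of Section~\ref{sec:3}, we assume $n\ge\Delta^{1/H}$ and take
$d=r$. Let $\E_0$ be the expectation under which $\xi$ modulo $\Z^{r+1}$
is uniform and independent of $\varphi$. For nonnegative functions of
$\varphi$ and of $\xi$ modulo $\Z^{r+1}$, Lemma~\ref{lem:phase} gives
\begin{equation}
\label{eq:compare}
\E[\,\cdot\mid\varphi]\asymp\E_0[\,\cdot\mid\varphi].
\end{equation}
Under $\E_0[\,\cdot\mid\varphi]$, the variables $\langle\theta(k)\rangle$
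with $|k-n|\le n/4$ are uniform and pairwise independent. Indeed, for
$k\ne k'$ and integers $m,m'$, integration over $\xi_0$ and $\xi_1$
annihilates $\exp(2\pi i(m\theta(k)+m'\theta(k')))$ unless $m=m'=0$.

\begin{theorem}
\label{th:linear}
Let $r\ge1$ and $n\ge\Delta^{1/H}$. Among decoders of the form
$\tilde X=b+\sum_{|k|\le n/6}a_kq(n-k)$, the infimum of
$\E|\tilde X-X(n)|^2$ is $\asymp\Delta^{2H/(r+1/2+H)}$.
\end{theorem}

\begin{proof}
By (\ref{eq:noise}), the error is $\beta+\nu$, where
\[
\beta=b+(a*X)(n)-X(n),\qquad \nu=\Delta\,((\nabla^ra)*e)(n).
\]
Pairwise independence gives
$\E\nu^2\asymp\E_0\nu^2=\Delta^2\|\nabla^ra\|_2^2/12$. When $\varphi$ and
$\xi_1,\dots,\xi_r$ are fixed, $\beta$ does not depend on $\xi_0$, and
$\nu$ is $1$-periodic in $\xi_0$ with mean zero. Thus
\[
\E(\beta+\nu)^2\ge c\,\E\int_0^1(\beta+\nu)^2d\xi_0
\ge c\,\E\int_0^1\nu^2d\xi_0\ge c\,\E_0\nu^2 .
\]
Together with $\beta^2\le2(\beta+\nu)^2+2\nu^2$, this shows that
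\begin{equation}
\label{eq:wiener}
\E(\beta+\nu)^2\asymp\E\beta^2+\Delta^2\|\nabla^ra\|_2^2 .
\end{equation}

Let $\ell=\lceil\Delta^{1/(r+1/2+H)}\rceil$. For $b=0$ and
$a_k=\chi(k/\ell)/\sum_j\chi(j/\ell)$, both terms in (\ref{eq:wiener})
are at most $C\ell^{2H}$. For arbitrary $a$ and $b$, Cauchy--Schwarz gives
\[
|(a*h_\ell)(n)-h_\ell(n)|=|\E[\beta\zeta_{h_\ell}]|\le(\E\beta^2)^{1/2},
\]
\[
|(a*h_\ell)(n)|\le C\ell^{r+H+1/2}\|\nabla^ra\|_2
\le C\Delta\|\nabla^ra\|_2 .
\]
Since $h_\ell(n)\ge c\ell^H$, the right side of (\ref{eq:wiener}) is at
least $c\ell^{2H}$.
\end{proof}

\subsection{Optimal Decoders for the First-Order Modulator}
\label{sec:3.2}

We state the construction and the lemmas for general $r$, since the
proofs are the same. For a set $J=\{k_0<\dots<k_r\}$ of integers, put
\[
D_Jf=\sum_{i=0}^rw_if(k_i),\qquad
w_i=\frac{r!}{\prod_{j\ne i}(k_i-k_j)},\qquad
w_J=\frac12\sum_{i=0}^r|w_i| .
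\]
The weights sum to zero, and $w_i$ has sign $(-1)^{r-i}$. For
$r\le\ell\le n$, define
\[
x_\ell^-=\max_{J\subset[n-\ell,n]}(D_JY-w_J),\qquad
x_\ell^+=\min_{J\subset[n-\ell,n]}(D_JY+w_J).
\]
Our decoder is
\begin{equation}
\label{eq:decoder}
\hat X(n)=\Delta\Big(\hat x-\frac12\Big),\qquad
\hat x=\max_{r\le\ell\le n}\min\{x_\ell^-,x_\ell^+\}.
\end{equation}
It uses only $q(0),\dots,q(n)$, and it does not involve $H$. For $r=1$,
the numbers $D_JY\pm w_J$ are the slopes $(Y(k)-Y(j)\pm1)/(k-j)$. The
decoder looks back until the lower and upper slopes cross, that is, until
no constant input explains the output. This idea is related to the
intersection of confidence intervals \cite{GN} and to tangent estimation
by maximal digital segments \cite{LVV}.

For an integer $\ell\in[\ell_0,2\ell_1]$, put
$\ell'=\lfloor\ell/(2r+1)\rfloor$ and consider the blocks
\[
I_i=\{k:\ 2i\ell'<k-(n-\ell)\le(2i+1)\ell'\},\qquad 0\le i\le r .
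\]
Let $G_\ell$ be the event that every block contains a point with
$\langle\theta\rangle\le\delta_\ell$ and a point with
$\langle\theta\rangle\ge1-\delta_\ell$. This event is certain when
$\ell\ge\ell_1$.

\begin{lemma}
\label{lem:oracle}
On $G_\ell$, we have $|\hat X(n)-X(n)|\le\omega_n(\ell)+C\ell^H$.
\end{lemma}

\begin{proof}
We use the classical fact \cite{deBoor} that $D_Jf$ is a convex
combination of the values $\nabla^rf(k)$, $k_0+r\le k\le k_r$. It is
clear for consecutive points. Otherwise, take an integer $m\notin J$
between $k_0$ and $k_r$, put $J'=J\cup\{m\}$, and apply induction on
$k_r-k_0$ to the identity
\[
(k_r-k_0)D_J=(m-k_0)D_{J'\setminus\{k_r\}}+(k_r-m)D_{J'\setminus\{k_0\}} .
\]

Let $x_{\min}$ and $x_{\max}$ be the extreme values of
$\nabla^r\theta=X/\Delta+1/2$ on $[n-\ell,n]$. For $J\subset[n-\ell,n]$,
we have $D_J\theta\in[x_{\min},x_{\max}]$ and
$|D_J\theta-D_JY|=|D_J\langle\theta\rangle|\le w_J$. Hence
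$x_\ell^-\le x_{\max}$ and $x_\ell^+\ge x_{\min}$.

On $G_\ell$, choose $k_i\in I_i$ with
$\langle\theta(k_i)\rangle\le\delta_\ell$ when $r-i$ is even, and with
$\langle\theta(k_i)\rangle\ge1-\delta_\ell$ when $r-i$ is odd. Then
$D_J\langle\theta\rangle\le-w_J+2\delta_\ell w_J$. The blocks are
separated by $\ell'$, so $w_J\le C\ell^{-r}$. Therefore
\[
x_\ell^-\ge D_J\theta-2\delta_\ell w_J\ge x_{\min}-C\ell^H/\Delta .
\]
The opposite choice gives $x_\ell^+\le x_{\max}+C\ell^H/\Delta$. So both
$x_\ell^-$ and $x_\ell^+$ are within $C\ell^H/\Delta$ of the interval
$[x_{\min},x_{\max}]$.

It remains to check that $\hat x$ lies between $x_\ell^-$ and $x_\ell^+$.
By definition, $\hat x\ge\min\{x_\ell^-,x_\ell^+\}$. Also
$x_m^-\le x_\ell^-$ for $m\le\ell$, and $x_m^+\le x_\ell^+$ for
$m\ge\ell$. Thus $\hat x\le\max\{x_\ell^-,x_\ell^+\}$.
\end{proof}

Let $\Lambda$ be the set of integers $2^j\lceil\ell_0\rceil\le2\ell_1$,
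$j\ge0$, and put
\[
p_0=\frac{r+1+H}{H}.
\]

\begin{lemma}
\label{lem:upper}
For all $p>0$ and $t>0$,
\[
\E|\hat X(n)-X(n)|^p\le C\Delta\sum_{\ell\in\Lambda}\ell^{H(p-p_0)},
\qquad
\Pb(|\hat X(n)-X(n)|\ge t)\le C\Delta\,t^{-p_0}.
\]
\end{lemma}

\begin{proof}
Fix a block and an arc of length $\delta_\ell<1$. Under
$\E_0[\,\cdot\mid\varphi]$, the number of points of the block at which
$\langle\theta\rangle$ lies in the arc has mean $\ell'\delta_\ell$ and
variance at most $\ell'\delta_\ell$. Chebyshev's inequality and
(\ref{eq:compare}) give
\[
\Pb(G_\ell^c\mid\varphi)\le C/(\ell\delta_\ell)=C\Delta\ell^{-Hp_0}.
\]
Let $\ell_*$ be the least $\ell\in\Lambda$ for which $G_\ell$ occurs. It
exists because $\Lambda$ meets $[\ell_1,2\ell_1]$. If
$\ell_*=\ell>\lceil\ell_0\rceil$, then $G_{\ell/2}$ fails. Since
$\Delta\ell_0^{-Hp_0}=1$, we obtain for every $\ell\in\Lambda$
\begin{equation}
\label{eq:scale}
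\Pb(\ell_*=\ell\mid\varphi)\le C\Delta\ell^{-Hp_0}.
\end{equation}
Recall that $\omega_n(\ell)$ is a function of $\varphi$. For every
nondecreasing $\Phi\ge0$, Lemma~\ref{lem:oracle} therefore gives
\begin{equation}
\label{eq:sum}
\E\,\Phi(|\hat X(n)-X(n)|)\le\sum_{\ell\in\Lambda}
\E\big[\Phi(\omega_n(\ell)+C\ell^H)\,\Pb(\ell_*=\ell\mid\varphi)\big].
\end{equation}
The moment bound follows from (\ref{eq:scale}) and
Lemma~\ref{lem:input}. For the tail, take $\Phi=\mathbf 1_{[t,\infty)}$
and apply Markov's inequality of order $2p_0$. The result is at most
\[
C\Delta\sum_{\ell\in\Lambda}\ell^{-Hp_0}\min\{1,(\ell^H/t)^{2p_0}\}
\le C\Delta t^{-p_0}. \qedhere
\]
\end{proof}

For the lower bounds, define the \emph{dead zone} event
\[
E_\ell=\{\dist(\theta(k),\Z)>\eta\delta_\ell
\text{ for all }|k-n|\le\ell\}.
\]
Let $\mu_\ell(\delta)$ be the Lebesgue measure of the set of
$\gamma\in(\mathbb R/\Z)^{r+1}$ such that
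$\dist(\sum_{j=0}^r\gamma_jk^j,\Z)>\delta$ for all integers $|k|\le\ell$.

\begin{lemma}
\label{lem:lower}
Let $\ell\in[\ell_0,\ell_1]$ be an integer.

i) Every decoder satisfies
$\Pb(|\tilde X-X(n)|\ge\eta\ell^H/2)\ge\Pb(E_\ell)/6$.

ii) There is a constant $K=K(H,r)\ge1$ such that
$\Pb(E_\ell)\ge c\,\mu_\ell(K\delta_\ell)$.
\end{lemma}

\begin{proof}
i) On $E_\ell$, the inputs $X$, $X+h_\ell$ and $X-h_\ell$ produce the
same infinite output sequence. Choose the sign in $h=\pm h_\ell$ so that
$\Pb(E_\ell,\ \zeta_h\le0)\ge\Pb(E_\ell)/2$. Let $F$ be the set of inputs
on which the decoder errs by at least $\eta\ell^H/2$. Since
$|h(n)|\ge\eta\ell^H$, on $E_\ell$ we have $X\in F$ or $X+h\in F$. By
(\ref{eq:CM}),
\[
\Pb(X+h\in F,\ \zeta_h\le0)\le\mathrm e^{1/2}\,\Pb(X\in F).
\]
Hence $\Pb(E_\ell)/2\le(1+\mathrm e^{1/2})\Pb(X\in F)\le3\Pb(X\in F)$.

ii) Choose $K$ so that the event $\omega_n(\ell)\le(K-1)\ell^H$ has
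probability at least $\frac12$. This event depends only on $\varphi$. Let
$\sum_j\gamma_j(k-n)^j$ be the polynomial of degree at most $r$ that
agrees with $\theta$ at $n-r,\dots,n$. On that event, (\ref{eq:taylor})
shows that it is within $(K-1)\delta_\ell$ of $\theta(k)$ for
$|k-n|\le\ell$. By (\ref{eq:phase}), $\gamma-\xi$ is a function of
$\varphi$. So, given $\varphi$, the density of $\gamma$ modulo $\Z^{r+1}$
is at least $c$. As $\eta<1$, the claim follows.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{th:first}
Let $r=1$ and $n\ge\Delta^{1/H}$. For $0<t\le c\,\Delta^{H/(1+H)}$,
\begin{equation}
\label{eq:tail}
\inf_{\tilde X}\Pb(|\tilde X-X(n)|\ge t)\asymp
\min\{1,\ \Delta\,t^{-1-2/H}\}.
\end{equation}
Moreover,
\begin{equation}
\label{eq:moments}
\mathcal R_p(n)\asymp
\begin{cases}
\Delta^{Hp/(2+H)}, & 0<p<1+2/H,\\
\Delta\log\Delta, & p=1+2/H,\\
\Delta^{(Hp-1)/(1+H)}, & p>1+2/H.
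\end{cases}
\end{equation}
The decoder (\ref{eq:decoder}) attains all these orders simultaneously.
\end{theorem}

\begin{proof}
i) \emph{Upper bounds.} Here $p_0=1+2/H$, and Lemma~\ref{lem:upper} gives
the tail bound. For $p<p_0$, the sum over $\Lambda$ is comparable to its
term at $\ell\asymp\ell_0$. For $p>p_0$, it is comparable to its term at
$\ell\asymp\ell_1$. For $p=p_0$, it has $O(\log\Delta)$ terms equal to
$1$. These are the three bounds in (\ref{eq:moments}).

ii) \emph{The measure of the dead zones.} Let $\ell$ be an integer in
$[\ell_0,c_1\ell_1]$, and put $Q=1/(8K\delta_\ell)$. We have $Q\le\ell$
because $\ell\delta_\ell\ge1$, and $Q\ge1$ if the constant $c_1$ is
small. For each reduced fraction $j/m$ modulo $1$ with $m\le Q$, consider
the set of $(\gamma_0,\gamma_1)$ such that
\begin{equation}
\label{eq:farey}
\dist\Big(\gamma_0,\frac{\Z+1/2}{m}\Big)<\frac1{8m},\qquad
\dist\Big(\gamma_1,\frac jm+\Z\Big)<\frac1{8m\ell}.
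\end{equation}
On this set, for $|k|\le\ell$, the number $\gamma_0+\gamma_1k$ is within
$1/(4m)$ of $(\Z+\frac12)/m$. Its distance from $\Z$ is therefore at
least $1/(4m)>K\delta_\ell$.

The set (\ref{eq:farey}) has measure $1/(16m\ell)$. Sets belonging to
different fractions are disjoint, because such fractions differ by at
least $1/(mm')$ and $m+m'\le2\ell$. With $\phi$ denoting Euler's
function, we conclude that
\[
\mu_\ell(K\delta_\ell)\ge\sum_{m\le Q}\frac{\phi(m)}{16m\ell}
\ge\frac{cQ}{\ell}\ge c\,\Delta\ell^{-2-H}.
\]

iii) \emph{Lower bounds.} Given $t\le c\ell_1^H$, take
$\ell=\lceil\max\{\ell_0,(2t/\eta)^{1/H}\}\rceil$. If $c$ is small, then
$\ell\le c_1\ell_1$. Lemma~\ref{lem:lower} and part ii) give the lower
bound in (\ref{eq:tail}). Consequently,
\[
\mathcal R_p(n)\ge c\int_0^{c\ell_1^H}
t^{p-1}\min\{1,\Delta t^{-p_0}\}\,dt ,
\]
which gives the three lower bounds in (\ref{eq:moments}).
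\end{proof}

\subsection{Optimal Decoders for Higher-Order Modulators}
\label{sec:3.3}

For $r\ge2$, the second-moment bound (\ref{eq:scale}) overestimates the
frequency of long dead zones. We supplement it with Vinogradov's mean
value theorem. Put $R=r(r+1)/2$.

\begin{lemma}[\cite{BDG,Wooley}]
\label{lem:vino}
Let $s>R$ be an integer. The system
\[
k_1^j+\dots+k_s^j=k_{s+1}^j+\dots+k_{2s}^j,\qquad 1\le j\le r,
\]
has at most $C_{r,s}M^{2s-R}$ solutions with all $k_i$ in a given set of
$M$ consecutive integers.
\end{lemma}

\begin{theorem}
\label{th:higher}
Let $r\ge1$ and $n\ge\Delta^{1/H}$. Put $p_0=(r+1+H)/H$ and
$p_1=(R+2(R+1)(r+H))/H$. Then
\[
\mathcal R_p(n)\asymp
\begin{cases}
\Delta^{Hp/(r+1+H)}, & 0<p<p_0,\\
\Delta^{(Hp-R)/(r+H)}, & p>p_1,
\end{cases}
\]
and the decoder (\ref{eq:decoder}) attains both orders. The first range
always contains $p=2$.
\end{theorem}

\begin{proof}
i) Let $p<p_0$. Lemma~\ref{lem:upper} gives the upper bound
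$C\ell_0^{Hp}$. For $\ell=\lceil\ell_0\rceil$, a union bound and
Lemma~\ref{lem:phase} give
$\Pb(E_\ell^c)\le C\eta\ell\delta_\ell\le C\eta$, with $C$ independent of
$\eta$. We may assume that $\eta$ was fixed so small that this is at most
$\frac12$. Lemma~\ref{lem:lower} i) then gives
$\mathcal R_p(n)\ge c\ell_0^{Hp}$.

ii) For the lower bound when $p>p_1$, take an integer $\ell\asymp\ell_1$
with $K\delta_\ell<\frac14$. The conditions
$|\gamma_0-\frac12|\le\frac18$ and $|\gamma_j|\le\ell^{-j}/(8r)$,
$1\le j\le r$, keep $\sum_j\gamma_jk^j$ in $[\frac14,\frac34]$ for
$|k|\le\ell$. Hence $\mu_\ell(K\delta_\ell)\ge c\ell^{-R}$, and
Lemma~\ref{lem:lower} gives $\mathcal R_p(n)\ge c\ell_1^{Hp-R}$.

iii) For the matching upper bound, put $s=R+1$. Fix a block $I_i$ and an
arc of length $\delta_\ell<1$. Let $\tau$ be the symmetric tent function
of height $1$ supported on the arc. Its Fourier coefficients satisfy
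$\tau_0=\delta_\ell/2$ and $\sum_m|\tau_m|=1$. Put
\[
T_m=\sum_{k\in I_i}\exp(2\pi\mathrm i\,m\theta(k)).
\]
If $\langle\theta\rangle$ misses the arc throughout $I_i$, then
$|\sum_{m\ne0}\tau_mT_m|=\ell'\delta_\ell/2$.

For $m\ne0$, expand $|T_m|^{2s}$ and integrate over uniform $\xi$. Only
solutions of the system in Lemma~\ref{lem:vino} survive, each with a
coefficient of modulus one. Thus
$\E_0[|T_m|^{2s}\mid\varphi]\le C\ell^{2s-R}$. The inequalities of
Minkowski and Markov, together with (\ref{eq:compare}), give
$\Pb(G_\ell^c\mid\varphi)\le C\delta_\ell^{-2s}\ell^{-R}$. This bound is
at least of order one at $\ell=\lceil\ell_0\rceil$. Arguing as for
(\ref{eq:scale}), we get
\[
\Pb(\ell_*=\ell\mid\varphi)\le C(\ell_1/\ell)^{2s(r+H)}\ell^{-R},
\qquad\ell\in\Lambda .
\]
Insert this into (\ref{eq:sum}) with $\Phi(y)=y^p$. Since
$Hp>R+2s(r+H)$, the sum is at most $C\ell_1^{Hp-R}$.
\end{proof}

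For $p>p_1$ we have $(Hp-R)/(r+H)>Hp/(r+1+H)$, so a change of regime
occurs at every order. For $r\ge2$, we have not determined
$\mathcal R_p(n)$ in the range $p_0\le p\le p_1$.

\section{The Entropy of the Modulated fBm Signals}
\label{sec:4}

Efficient encodings of sigma-delta outputs are known for bandlimited
inputs \cite{DS}. For bandlimited Gaussian inputs, the rate-distortion
trade-off has been analyzed through an additive-noise test channel
\cite{OE}. For memoryless quantizers, Magland \cite{Magland} gives a
white-noise approximation to the entropy rate, and notes that it tends to
a positive constant under coarse quantization while the true rate tends
to zero. Here we find the order of the true entropy, denoted by $\Ent$.
Part i) below is a form of the known coding lower bound for fBm (see
\cite{DeS}); we include its short proof.

\begin{theorem}
\label{th:entropy}
Let $r\ge1$ and $N\ge2\Delta^{1/H}$.

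i) Let $1\le D\le cN^{2H}$. If every $X(n)$, $N/2\le n\le N$, can be
estimated from a discrete random variable $U$ with mean square error at
most $D$, then $\Ent(U)\ge cND^{-1/(2H)}$.

ii) The output of the modulator satisfies
\[
\Ent(q(0),\dots,q(N))\asymp N\Delta^{-1/(r+1+H)} .
\]
With the decoder (\ref{eq:decoder}), it meets the bound in i) up to a
constant factor.
\end{theorem}

\begin{proof}
i) Put $m=\lceil C_1D^{1/(2H)}\rceil$, with $C_1$ large. If $c$ is small,
then $m\le N/2$. Consider the $M\ge N/(2m)$ points $n_i=N-im$ that lie in
$[N/2,N]$. The sequence $\chi_{n_i,m}$ equals $1$ at $n_i$ and vanishes
at the other points. By Cauchy--Schwarz and Lemma~\ref{lem:input}, the
conditional variance of $X(n_i)$ given the other $X(n_j)$ is at least
\[
\|\chi_{n_i,m}\|_*^{-2}\ge cm^{2H}\ge4D .
\]
The differential entropy of $(X(n_i))_i$ is therefore at least
$\frac M2\log(8\pi\mathrm eD)$. Given $U$, it is at most
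$\frac M2\log(2\pi\mathrm eD)$. The difference is a mutual information,
so $\Ent(U)\ge M\log2$.

ii) The decoder (\ref{eq:decoder}) is causal. By Theorem~\ref{th:higher},
part i) applies to the output with $D=C\ell_0^{2H}$. This gives the lower
bound $cN/\ell_0$.

For the upper bound, we describe $\psi$ to accuracy about $1/\ell_0$ and
then list the few values of $Y$ that remain in doubt. Put
$m=\lceil\ell_0\rceil$. For $0\le j\le N/m$, define
\[
Z_j=\lfloor m\psi(jm)\rfloor,\qquad
K_j=\big\lceil C_2\big(1+m^{-H}\omega_{jm}((r+1)m)\big)\big\rceil ,
\]
and let $Z_j=0$ for $j<0$. Since $m^{r+1+H}\le C\Delta$,
(\ref{eq:taylor}) gives
\[
m\,|\psi(k)-P_{jm}(k)|\le Cm^{-H}\omega_{jm}((r+1)m),
\qquad |k-jm|\le(r+1)m .
\]
For a large constant $C_2$, this has two consequences. First,
$|\nabla^{r+1}Z_j|\le K_j$, where the difference acts on $j$. Second, the
polynomial of degree at most $r$ that takes the values $Z_i/m$ at the
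points $im$, $j-r\le i\le j$, is within $K_j/m$ of $\psi$ on
$[jm,(j+1)m)$. Here we use that the Lagrange basis for these points is
bounded by $C$ on that interval.

By Lemma~\ref{lem:input}, $\E K_j\le C$. An integer-valued variable with
bounded first absolute moment has bounded entropy, and the differences
$\nabla^{r+1}Z_j$ determine the $Z_j$. So $V=(Z_j,K_j)_{0\le j\le N/m}$
satisfies $\Ent(V)\le CN/m$.

Let $jm\le k<(j+1)m$. Given $V$, the number $\theta(k)$ lies in a known
interval of length $2K_j/m$. If this interval contains $M_k$ integers,
then
\[
\Ent(Y(k)\mid V)\le\E\log(1+M_k)\le\E M_k .
\]
Moreover, $M_k$ is at most the number of integers within $2K_j/m$ of
$\theta(k)$. In particular, $\E M_k\le C$. For $k\ge\ell_1$, apply
Lemma~\ref{lem:phase} with $d=0$ and $n=k$. As $(r+2)m\le k/5$, the
variable $K_j$ depends only on increments of $X$ that are functions of
$\varphi$. Given $\varphi$, the density of $\langle\theta(k)\rangle$ is
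at most $C$. Hence $\E M_k\le C\,\E K_j/m\le C/m$. Summing over $k$,
\[
\Ent(Y(0),\dots,Y(N))\le CN/m+C\ell_1 .
\]
Finally, $\frac H{1+H}+\frac H{2+H}<1$ implies
$\ell_0\ell_1\le\Delta^{1/H}\le N$. The right side is therefore at most
$CN/\ell_0$.
\end{proof}

\section{Some Consequences for Oversampled Signals}
\label{sec:5}

Suppose that a standard fBm is sampled $\kappa$ times per unit time and
fed to the first-order modulator with step $1$. After multiplication by
$\kappa^H$, this is signal 2) with $\Delta=\kappa^H$, and the condition
$n\ge\Delta^{1/H}$ becomes $n\ge\kappa$. The theorems give the following
orders as $\kappa\to\infty$. The errors refer to samples $n\ge\kappa$,
and the entropy to records of length $N\ge2\kappa$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
 & general $H$ & $H=\frac12$\\
\hline
RMS error, linear filters of Theorem~\ref{th:linear}
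 & $\kappa^{-3H/(3+2H)}$ & $\kappa^{-3/8}$\\
RMS error, best decoder
 & $\kappa^{-2H/(2+H)}$ & $\kappa^{-2/5}$\\
Entropy per unit time
 & $\kappa^{2/(2+H)}$ & $\kappa^{4/5}$\\
Critical moment
 & $1+2/H$ & $5$\\
\hline
\end{tabular}
\end{center}

For a uniformly distributed constant input, the cells near simple
fractions dominate the mean square error, and nonlinear decoding gains
only a constant factor \cite{HIZ,GLV}. An fBm moves out of these dead
zones by itself. They affect only the moments of order at least
$1+2/H>3$, and so nonlinear decoding improves the mean square error by a
power of the sampling rate.

\begin{thebibliography}{99}

\bibitem{MVN} B. B. Mandelbrot and J. W. Van Ness, ``Fractional Brownian
motions, fractional noises and applications,'' \emph{SIAM Review},
vol. 10, pp. 422--437, 1968.

\bibitem{LLCZ} Z. Li, L. Li, Y. Chen, and Y. Zhang, ``Quantization errors
of fGn and fBm signals,'' arXiv:0905.4656, 2009.

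\bibitem{Hosking} J. R. M. Hosking, ``Fractional differencing,''
\emph{Biometrika}, vol. 68, pp. 165--176, 1981.

\bibitem{Gray} R. M. Gray, ``Quantization noise spectra,'' \emph{IEEE
Trans. Inform. Theory}, vol. 36, pp. 1220--1244, 1990.

\bibitem{CG} W. Chou and R. M. Gray, ``Modulo sigma-delta modulation,''
\emph{IEEE Trans. Commun.}, vol. 40, 1992.

\bibitem{Lifshits} M. Lifshits, \emph{Lectures on Gaussian Processes},
Springer, 2012.

\bibitem{CB} J. C. Candy and O. J. Benjamin, ``The structure of
quantization noise from sigma-delta modulation,'' \emph{IEEE Trans.
Commun.}, vol. 29, 1981.

\bibitem{HIZ} S. Hein, K. Ibraham, and A. Zakhor, ``New properties of
sigma-delta modulators with DC inputs,'' \emph{IEEE Trans. Commun.},
vol. 40, 1992.

\bibitem{GLV} C. S. G\"unt\"urk, J. C. Lagarias, and V. A. Vaishampayan,
``On the robustness of single-loop sigma-delta modulation,'' \emph{IEEE
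Trans. Inform. Theory}, vol. 47, no. 5, 2001.

\bibitem{TV1} N. T. Thao and M. Vetterli, ``Deterministic analysis of
oversampled A/D conversion and decoding improvement based on consistent
estimates,'' \emph{IEEE Trans. Signal Process.}, vol. 42, 1994.

\bibitem{TV2} N. T. Thao and M. Vetterli, ``Lower bound on the
mean-squared error in oversampled quantization of periodic signals using
vector quantization analysis,'' \emph{IEEE Trans. Inform. Theory},
vol. 42, 1996.

\bibitem{JMR} M. Jirak, A. Meister, and M. Rei\ss, ``Adaptive function
estimation in nonparametric regression with one-sided errors,''
\emph{Ann. Statist.}, vol. 42, 2014.

\bibitem{GN} A. Goldenshluger and A. Nemirovski, ``On spatially adaptive
estimation of nonparametric regression,'' \emph{Math. Methods Statist.},
vol. 6, 1997.

\bibitem{LVV} J.-O. Lachaud, A. Vialard, and F. de Vieilleville, ``Fast,
accurate and convergent tangent estimation on digital contours,''
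\emph{Image and Vision Computing}, vol. 25, 2007.

\bibitem{deBoor} C. de Boor, ``Divided differences,'' \emph{Surveys in
Approximation Theory}, vol. 1, pp. 46--69, 2005.

\bibitem{BDG} J. Bourgain, C. Demeter, and L. Guth, ``Proof of the main
conjecture in Vinogradov's mean value theorem for degrees higher than
three,'' \emph{Ann. of Math.}, vol. 184, pp. 633--682, 2016.

\bibitem{Wooley} T. D. Wooley, ``Nested efficient congruencing and
relatives of Vinogradov's mean value theorem,'' \emph{Proc. London Math.
Soc.}, vol. 118, pp. 942--1016, 2019.

\bibitem{DS} I. Daubechies and R. Saab, ``A deterministic analysis of
decimation for sigma-delta quantization of bandlimited functions,''
arXiv:1506.00179, 2015.

\bibitem{OE} O. Ordentlich and U. Erez, ``Performance analysis and
optimal filter design for sigma-delta modulation via duality with DPCM,''
arXiv:1501.01829, 2015.

\bibitem{Magland} J. Magland, ``Computing the entropy rate of a quantized
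stationary Gaussian process,'' arXiv:2609.18784, 2026.

\bibitem{DeS} S. Dereich and M. Scheutzow, ``High-resolution quantization
and entropy coding for fractional Brownian motion,'' arXiv:math/0504480,
2005.

\end{thebibliography}

\end{document}
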